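# Asymptotic crystallization of optimal Dirichlet regions for the three-dimensional conductivity equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal design of the region $G$ of the boundary of a smooth bounded domain $\Omega\subset\mathbb R^3$ where the solution to the conductivity equation is grounded, the rest of the boundary being insulated. The cost is a convex integral functional of the potential, plus $\ell$ times the area of $G$, plus $m$ times the length of its contour. We assume that the state and adjoint fluxes of the fully grounded body are positive, as happens for the compliance under a nonnegative, nonzero source. For fixed $\ell>0$ and $m\to0$, we compute the optimal value up to $o(m)$, and we describe every family of regions that is optimal to this precision. The competitors are all smooth regions, of any shape and topology. Up to a negligible part, an almost optimal region consists of nearly round components with radii of order $m^{3/2}$, locally arranged on a triangular lattice. The distance between neighbors is asymptotic to $2.68\ldots\times m/\ell$, whatever the domain, the conductivity, the source and the objective. The sharp lower bound uses the Gaussian minorants for the triangular lattice constructed in a recent computer-assisted work of OpenAI.

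## 1. Introduction

Placing electrodes on a conductor, cooling zones on a heated part, or absorbing sites on a membrane all lead to the same kind of optimal design problem. The body $\Omega$ is fixed, and the unknown is the subset $G$ of its boundary that carries a Dirichlet condition.

Bonnetier, Brito-Pacheco, Dapogny and Estevez [2], building on [3, 10], developed shape and topological derivatives for such problems and used them in three-dimensional computations. Their cost functionals have the form
$$F_m(G)=J(G)+\ell\,\mathrm{Area}(G)+m\,\mathrm{Cont}(G),$$
where $J(G)$ measures the physical performance and $\mathrm{Cont}(G)$ is the length of $\partial G$. With $m=0$, several of their designs develop increasingly fine features, which they relate to homogenization. A positive $m$ produces simpler designs [2, §7.3–7.5]. These experiments raise a question that derivatives cannot settle: which pattern is globally optimal when $m$ is small, and at what scale?

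We answer this question for the model problem of [2], that is, the conductivity equation with an objective $J(G)=\int_\Omega j(x,u_G)\,dx$. We assume that the whole boundary is available for the design, that $j$ is convex in $u$, and that the sign condition (2.3) below holds. We obtain two results.

- The infimum of $F_m$ has an expansion $c+c'\sqrt m+c''m+o(m)$ with explicit coefficients (Theorem 2.2).
- Any region whose cost is within $o(m)$ of the infimum is, up to a negligible part, a locally triangular array of small disks (Theorem 2.3). The data determine the radii of the disks, but their spacing depends only on $m/\ell$.

Let us review the closest earlier work. Fine mixtures of Dirichlet and Neumann conditions are known to produce Robin conditions in the limit [9]. Since Berg and Purcell [1], the effect of small absorbing patches has been computed with increasing accuracy, see [6, 16]. In those works, the number and shapes of the patches are given, and matched asymptotics lead to a discrete energy for their centers. Bucur, Buttazzo and de Villeroché [5] proved the optimality of the honeycomb in a planar torsion problem whose competitors have well-separated circular holes of one fixed small radius.

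Lattices also arise for geometric energies. We refer to [4] for a system of weighted points, to [13] for the Ohta–Kawasaki energy, and to [25] for a recent crystallization theorem in the planar liquid drop model. For equal point charges, Petrache and Serfaty [23] showed that Coulomb and Riesz crystallization follow from the universal optimality conjecture of Cohn and Kumar [8]. The planar case of universal optimality is proved in [22], and equality cases are studied in [11, 20]. To our knowledge, no such result was available for regions supporting boundary conditions.

The present problem differs from droplet models in an essential way. There, the leading order of the energy selects the size of the droplets. Here, capacity and contour length have the same homogeneity. In suitable units, a disk of radius $r$ that drains a flux $q$ costs
$$\frac{\pi q^2}{2r}+2\pi mr\ \ge\ 2\pi\sqrt m\,q,\qquad\text{with equality for } r=\frac{q}{2\sqrt m}.$$
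This is linear in $q$, so the leading order does not select the number of components, their sizes or their positions. All three are decided at the next order, by a Coulomb energy with *free* charges, to which results about equal charges do not apply. Our main observation is that the area of the optimal disk, $\pi q^2/(4m)$, is quadratic in $q$. The area penalization therefore matches the diagonal term in the Fourier method of [8], and this allows us to optimize all three features at once.

Two further difficulties must be overcome. The functional $J$ is in general not an energy, so it has no minimum principle. Moreover, large or branched components, like those computed in [2], have to be controlled at the order of the last term of the expansion.

The results are stated in Section 2. Section 3 rewrites the cost as a Coulomb energy on $\partial\Omega$, and Section 4 proves a lower bound valid for arbitrary regions. Section 5 contains the sharp lower bound and its equality case, and Section 6 the matching construction. The main theorems are proved in Section 7, and Section 8 lists some open questions.

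## 2. Presentation of the problem and of the main results

Let $\Omega\subset\mathbb R^3$ be smooth, bounded and connected, and let $\ell>0$ be fixed.

**Notation.**

- We write $S=\partial\Omega$. The surface measure is $ds$, the outward normal is $n$, and $\|\cdot\|$ is the norm of $L^2(S)$. A function $\chi$ on $S$ is identified with the measure $\chi\,ds$.
- A *region* is a nonempty open subset of $S$ which is the interior of a smooth compact surface with (possibly empty) boundary.
- A connected Lipschitz open set $\omega\subset S$ has *radius* $r=\mathrm{Cont}(\omega)/2\pi$. It is *$\varepsilon$-round, with center* $x\in S$, if $\omega\subset B(x,(1+\varepsilon)r)$ and $\mathrm{Area}(\omega)\ge(1-\varepsilon)\pi r^2$.
- The Fourier transform is $\widehat\phi(\xi)=\int\phi(x)e^{-2\pi ix\cdot\xi}dx$. Radial functions are also viewed as functions of $|x|$.
- Constants $C$ do not depend on $m$, which is always assumed small.

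### 2.1. The optimal design problem

Let $\gamma,f\in C^\infty(\overline\Omega)$ with $\gamma>0$. For a region $G$, the potential $u_G\in H^1(\Omega)$ solves
$$-\mathrm{div}(\gamma\nabla u_G)=f\ \text{ in }\Omega,\qquad u_G=0\ \text{ on }G,\qquad \gamma\,\partial_nu_G=0\ \text{ on }S\setminus\overline G.\tag{2.1}$$
Let $j\in C^\infty(\overline\Omega\times\mathbb R)$ satisfy $0\le j''\le C$, where primes denote derivatives in the second variable. We minimize, over all regions,
$$F_m(G)=J(G)+\ell\,\mathrm{Area}(G)+m\,\mathrm{Cont}(G),\qquad J(G)=\int_\Omega j(x,u_G)\,dx.\tag{2.2}$$

Let $u_0=u_S$ be the potential of the fully grounded body. Its adjoint state $p_0\in H^1_0(\Omega)$ solves $-\mathrm{div}(\gamma\nabla p_0)=-j'(x,u_0)$. We assume throughout that
$$g:=-\gamma\,\partial_nu_0>0\quad\text{and}\quad h:=\gamma\,\partial_np_0>0\quad\text{on }S.\tag{2.3}$$
By Hopf's lemma, this holds when $f$ and $j'(\cdot,u_0)$ are nonnegative and neither vanishes identically. For such a source $f$, it covers the compliance ($j=fu$), the mean potential ($j=u$) and the mean square potential ($j=u^2$).

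We set
$$\rho=\sqrt{\frac{gh}{2\pi\gamma}}\quad\text{on }S.$$
Let $W$ and $Z$ be the solutions of $\mathrm{div}(\gamma\nabla\,\cdot)=0$ in $\Omega$ with boundary values $\pi\rho/h$ and $\pi\rho/g$, respectively, and let
$$c_0=\frac12\int_\Omega j''(x,u_0)\,W^2\,dx-\int_\Omega\gamma\,\nabla W\cdot\nabla Z\,dx .$$

### 2.2. Preliminaries about the triangular lattice

Let $\mathbb A\subset\mathbb R^2$ be the triangular lattice whose cell has unit area. Its minimal distance is $d_0=(2/\sqrt3)^{1/2}$, and its dual $\mathbb A^*$ is a rotated copy of $\mathbb A$. Define
$$k_s(x)=s^{-2}e^{-\pi|x|^2/s^2},\qquad\Theta(s)=\sum_{z\in\mathbb A\setminus\{0\}}k_s(z),\qquad\zeta=2\int_0^\infty(1-\Theta(s))\,ds .$$
By Poisson summation, $\Theta(s)=1-s^{-2}+\sum_{z\neq0}e^{-\pi s^2|z|^2}$. Using this formula for $s\ge1$, we find
$$\zeta=4-2\sum_{z\in\mathbb A\setminus\{0\}}\frac{\mathrm{erfc}(\sqrt\pi|z|)}{|z|}=3.921\ldots$$
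Up to normalization, this is the Madelung constant of the planar Wigner crystal. We shall use the following result.

**Theorem 2.1** (OpenAI [22, Theorem 1.2]). *For every $s>0$ there is a real radial Schwartz function $\phi_s$ on $\mathbb R^2$ such that $\phi_s\le k_s$ and $\widehat{\phi_s}\ge0$ everywhere, $\phi_s=k_s$ on $\mathbb A\setminus\{0\}$, and $\widehat{\phi_s}=0$ on $\mathbb A^*\setminus\{0\}$.*

Poisson summation then gives
$$\widehat{\phi_s}(0)-\phi_s(0)=\Theta(s).\tag{2.4}$$

### 2.3. Statement of the results

Let
$$a_*=\frac{2\zeta}{\pi\ell},\qquad d_*=d_0a_*=\frac{2.68\ldots}{\ell},\qquad e_*=\frac{\zeta^2}{\pi\ell}\int_S\rho^2\,ds .$$

**Theorem 2.2.** *Under the assumptions of Section 2.1, as $m\to0$,*
$$\inf_GF_m(G)=J(S)+2\pi\sqrt m\int_S\rho\,ds+(c_0-e_*)\,m+o(m).$$

**Theorem 2.3.** *Under the same assumptions, let $G_m$ be regions such that $F_m(G_m)\le\inf F_m+o(m)$. Then $(u_{G_m}-u_0)/\sqrt m\to W$ in $L^2(S)$. Moreover, $G_m$ has connected components $\omega_1,\dots,\omega_{N_m}$ which are uniformly $o(1)$-round, and whose centers $x_i$ and radii $r_i$ have the following properties.*

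*(i) We have $\mathrm{Cont}(G_m)\sim\pi m^{-1/2}\int_S\rho\,ds$ and $\mathrm{Area}(G_m)\sim e_*m/\ell$. The union $G_m'$ of all the other components satisfies $\mathrm{Cont}(G'_m)=o(m^{-1/2})$ and $\mathrm{Area}(G_m')=o(m)$.*

*(ii) The mutual distances of the $x_i$ are at least $(1-o(1))d_*m$, and $(a_*m)^2\sum_i\delta_{x_i}\rightharpoonup ds$. In particular, $N_m\sim\mathrm{Area}(S)/(a_*m)^2$.*

*(iii) Fix $\varepsilon>0$ and $R>0$. For all indices $i$ except $o(N_m)$ of them,*
$$\left|m^{-3/2}r_i-\tfrac12a_*^2\,\rho(x_i)\right|\le\varepsilon,$$
*and there is a lattice $\mathbb L$ in the tangent plane $T_{x_i}S$, isometric to $a_*\mathbb A$, such that every point of norm at most $R$ in either of the sets $\mathbb L$ and $\{(x_k-x_i)/m\}_k$ lies within $\varepsilon$ of the other set.*

**Remark 2.1.** Theorem 2.1 comes from a preprint and has a computer-assisted proof, for which a Lean formalization is reported. It is used only in Step 3 of the proof of Proposition 5.1. Without it, our arguments still give the upper bound in Theorem 2.2, and the lower bound with $\zeta=3.921\ldots$ replaced by $4$; see Remark 5.1.

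**Example 2.1.** Let $\Omega$ be the unit ball, $\gamma=f=1$ and $j=u$. Then $u_G$ is the mean time a diffusing particle needs to escape through $G$. Here $g=h=1/3$ and $c_0=0$, so
$$\inf F_m=\frac{4\pi}{45}+\frac{4\pi}{3}\sqrt{2\pi m}-\frac{2\zeta^2}{9\pi\ell}\,m+o(m).$$

## 3. Reformulation in terms of a Coulomb energy on the boundary

In this section we show that, up to lower order terms, $J(G)-J(S)$ is the energy of a positive charge carried by $G$ in the negative background $-\rho$.

### 3.1. Preliminaries about the Coulomb energy

Let $V\varphi(x)=\int_S\varphi(y)|x-y|^{-1}ds(y)$, and let $\Lambda$ be the Dirichlet-to-Neumann operator of $\mathrm{div}(\gamma\nabla\,\cdot)$ in $\Omega$. We use the following classical facts [14, 18, 24].

- The operators $V$ and $\Lambda$ are symmetric, elliptic, classical pseudodifferential operators on $S$, of orders $-1$ and $1$. The product of their principal symbols is $2\pi\gamma$.
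- The $\gamma$-harmonic extension is bounded from $L^2(S)$ to $L^2(\Omega)$.
- The form $I(\nu,\nu')=\langle\nu,V\nu'\rangle$ is an equivalent inner product on $H^{-1/2}(S)$. We write $I(\nu)=I(\nu,\nu)$.
- A nonnegative measure $\mu$ belongs to $H^{-1/2}(S)$ if and only if $\iint|x-y|^{-1}d\mu\,d\mu<\infty$. This integral then equals $I(\mu)$, and $\mu$ gives no mass to smooth curves.

Since $|x|^{-1}=2\int_0^\infty k_s(x)\,ds$, we have the Ewald splitting $I=I_{<t}+I_{>t}$ for every $t>0$, where
$$I_{<t}=2\int_0^tQ_s\,ds,\qquad I_{>t}=2\int_t^\infty Q_s\,ds,\qquad Q_s(\nu,\nu')=\iint k_s(x-y)\,d\nu(x)\,d\nu'(y).$$
These forms are positive semidefinite and have nonnegative kernels. The kernel of $I_{>t}$ is smooth and at most $2/t$. Hence, if $\mu\ge0$ has mass $q$ and its support has diameter at most $d$,
$$I_{<t}(\mu)\ge I(\mu)-\frac{2q^2}{t}\ge\Big(1-\frac{2d}{t}\Big)I(\mu).\tag{3.1}$$
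The $k_s$ form an approximate identity on $S$. So for fixed smooth $\chi$, uniformly in $\mu\ge0$,
$$I_{<t}(\mu,\chi)=2t\Big(\int_S\chi\,d\mu+o(1)\,\mu(S)\Big)\quad\text{as }t\to0.\tag{3.2}$$
Finally,
$$\|\nu\|^2_{H^{-3/4}(S)}\le C\big(I_{>t}(\nu)+\sqrt t\,I(\nu)\big).\tag{3.3}$$
Indeed, view $\nu$ as a distribution in $\mathbb R^3$. By the trace theorem, the left-hand side is at most $C\int(1+|\xi|)^{-5/2}|\widehat\nu|^2d\xi$. On the other hand, $I_{>t}(\nu)=\int e^{-\pi t^2|\xi|^2}(\pi|\xi|^2)^{-1}|\widehat\nu|^2d\xi$ for all $t\ge0$. It suffices to split the first integral at $|\xi|=1/t$.

**Definition 3.1.** A *configuration* is a pair $(G,\mu)$, where $G$ is a region and $\mu\ge0$ is a measure of finite energy carried by $\overline G$, hence by $G$. Its *excess* is
$$X_m(G,\mu)=\frac1m\Big(I(\rho-\mu)+\ell\,\mathrm{Area}(G)+m\,\mathrm{Cont}(G)-2\pi\sqrt m\,\mu(S)\Big).$$

### 3.2. The flux through the Dirichlet region

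Put $b=\rho/g$ and $\beta=h/\rho$, so that $\beta=2\pi\gamma b$. For smooth $\chi$, the principal symbols cancel in
$$T_\chi=\chi\beta-V\chi b\Lambda,$$
where functions act by multiplication. Thus $T_\chi$ is bounded from $L^2(S)$ to $H^1(S)$. We write $T=T_1$. To a region $G$ we associate
$$w=u_G-u_0,\qquad\nu=b\Lambda w,\qquad\mu_G=\rho-\nu .$$
Note that $\|\nu\|_{H^{-1}}\le C\|w\|$.

**Lemma 3.1.** *We have $w\ge0$ and $\langle\Lambda w,w\rangle=\int_Sgw\,ds$. The pair $(G,\mu_G)$ is a configuration, with mass bounded independently of $G$. Moreover,*
$$J(G)=J(S)+\int_Shw\,ds+\mathcal R(w),\qquad0\le\mathcal R(w)\le C\|w\|^2,\tag{3.4}$$
*where $\mathcal R(w)=\int_\Omega\int_0^1(1-t)\,j''(x,u_0+tw)\,w^2\,dt\,dx$. For every smooth $\chi$,*
$$\int_S\chi^2hw\,ds=I(\chi\nu)+\langle\chi\nu,T_\chi w\rangle=I(\chi\nu)+O(\|w\|^2).\tag{3.5}$$

*Proof.* The function $w$ is $\gamma$-harmonic and vanishes on $G$. Let $\sigma=g-\Lambda w$, so that $\mu_G=b\sigma$ and
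$$\langle\sigma,v\rangle=\int_Sgv\,ds-\int_\Omega\gamma\nabla w\cdot\nabla v\,dx\qquad\text{for }v\in H^1(\Omega).$$
By (2.1), this quantity is zero whenever $v=0$ on $G$. The choices $v=w^-$ and $v=w$ give the first two claims.

If $\varphi\ge0$ is smooth and $t>0$, then $\min(\varphi,w/t)$ vanishes on $G$. Therefore
$$\langle\sigma,\varphi\rangle=\langle\sigma,(\varphi-w/t)^+\rangle\ge-\int_{\{w<t\varphi\}}\gamma\nabla w\cdot\nabla\varphi\,dx .$$
The right-hand side tends to $0$ with $t$, because $\nabla w=0$ a.e. on $\{w=0\}$. So $\sigma$ is a nonnegative measure in $H^{-1/2}(S)$. It is supported in $\overline G$ and has mass $\int_Sg\,ds$.

Green's formula gives $\int_\Omega j'(x,u_0)w\,dx=\int_Shw\,ds$, and (3.4) follows from Taylor's formula. Finally, $\langle\mu_G,\chi^2\beta w\rangle=0$. Hence $\int_S\chi^2hw\,ds=\langle\chi\nu,\chi\beta w\rangle$, and $\chi\beta w=V(\chi\nu)+T_\chi w$ yields (3.5). ∎

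Combining (3.4) with (3.5) for $\chi=1$, we obtain the exact identity
$$F_m(G)-J(S)-2\pi\sqrt m\int_S\rho\,ds=mX_m(G,\mu_G)-2\pi\sqrt m\,\langle\nu,1\rangle+\langle\nu,Tw\rangle+\mathcal R(w).\tag{3.6}$$
The next three sections deal only with the excess $X_m$.

## 4. A lower bound for regions of arbitrary shape

We prove here that every configuration pays at least $2\pi\sqrt m$ per unit charge, even when only the interactions at distances of order $m$ are counted.

### 4.1. The case of a small connected set

Among planar convex sets of given perimeter, the disk has the largest capacity [21]; see [19] for an application to charged drops. We need a stable form of this fact. We derive it from the classical expression of the energy in terms of projections [17].

**Lemma 4.1.** *Let $\omega\subset S$ be a connected Lipschitz open set with small enough diameter $d$ and with contour length $P$. Let $\mu\ge0$ be a measure on $\omega$ of finite energy and mass $q>0$, and define $\lambda$ by $I(\mu)=\lambda\pi^2q^2/P$. Then $P\ge d$ and $\lambda\ge1-Cd^2$. Moreover, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\omega$ is $\varepsilon$-round whenever $\lambda\le1+c_\varepsilon$ and $d\le c_\varepsilon$.*

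*Proof.* The projection of $\omega$ onto one of its tangent planes changes distances by a factor $1+O(d^2)$. By scaling, it thus suffices to treat planar sets with $q=1$ and $P=2\pi$. We must show that $I(\mu)\ge\pi/2$, and that near equality implies roundness. The bound $P\ge d$ holds because the perimeter of a connected planar set is at least twice its diameter.

Let $\mu$ be a probability measure of finite energy on a planar compact convex set $K$. Let $\mu_\theta$ be its projection on the direction $e_\theta$, and $l(\theta)$ the width of $K$ in that direction. Plancherel's formula, the Cauchy–Schwarz inequality and Cauchy's formula $\mathrm{Per}(K)=\int_0^\pi l\,d\theta$ give
$$I(\mu)=\int_{\mathbb R^2}\frac{|\widehat\mu|^2}{|\xi|}\,d\xi=\int_0^\pi\|\mu_\theta\|^2_{L^2(\mathbb R)}\,d\theta\ge\int_0^\pi\frac{d\theta}{l(\theta)}\ge\frac{\pi^2}{\mathrm{Per}(K)}.$$
If equality holds throughout, then $l$ is constant and almost every $\mu_\theta$ is uniform on the projection of $K$. These projections are then centered at the projections of the barycenter of $\mu$, so $K$ is a disk. Since the closed convex hull of $\omega$ has perimeter at most $2\pi$, we obtain $I(\mu)\ge\pi/2$.

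Now suppose that $I(\mu_n)\to\pi/2$ for such sets $\omega_n$. After translation and extraction, the convex hulls and the measures converge. By lower semicontinuity of $I$ and the equality case, the limit of the convex hulls is a unit disk.

The outer boundaries of the $\omega_n$ are Jordan curves of length at most $2\pi$. Parametrized at constant speed, they converge uniformly, along a subsequence, to a closed curve of length at most $2\pi$. Its convex hull is the unit disk, so its image contains the unit circle. It is therefore that circle, described once. Consequently, the outer boundaries eventually surround any smaller concentric disk, and their lengths tend to $2\pi$. The other boundary curves have total length $o(1)$, so they enclose an area $o(1)$. Hence $\omega_n$ is $o(1)$-round. ∎

### 4.2. The general case

Let $(G,\mu)$ be a configuration. We cut it by the planes of a cubic grid of $\mathbb R^3$ with side $Mm$, where $M=72/\ell$, translated uniformly at random. By the coarea formula, the expected length of the cuts in $G$ is at most $3\,\mathrm{Area}(G)/(Mm)$. The expected mass within distance $m^{9/8}$ of the planes is at most $6m^{1/8}\mu(S)/M$. By Markov's inequality, with probability at least $1/3$, neither quantity exceeds three times its bound. By Sard's theorem, almost every grid, with its edges and vertices, is transverse to $S$ and to $\partial G$.

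We fix a grid with all these properties. It divides $G$ into finitely many connected Lipschitz *pieces* $\omega_i$, with diameters $d_i\le2Mm$, contour lengths $P_i$ and areas $A_i$. Let $\mu_i=\mu|_{\omega_i}$ and $q_i=\mu(\omega_i)$. When $q_i>0$, let $\lambda_i$ be the ratio in Lemma 4.1. Then $\mu=\sum_i\mu_i$, and
$$m\sum_iP_i\le m\,\mathrm{Cont}(G)+\frac\ell4\mathrm{Area}(G),\qquad\mu\big(\{\mathrm{dist}(\cdot,\text{planes})\le m^{9/8}\}\big)\le Cm^{1/8}\mu(S).\tag{4.1}$$

**Proposition 4.1.** *There is $L_0\ge1$ such that, for small $m$, every configuration satisfies*
$$I_{<L_0m}(\mu)+m\,\mathrm{Cont}(G)+\frac\ell2\mathrm{Area}(G)\ge2\pi\sqrt m\,\mu(S).\tag{4.2}$$

*Proof.* Let $L>6M$. Consider a piece with $q_i>0$, and put $y=d_i/m\le2M$. By (3.1) and the arithmetic-geometric mean inequality,
$$I_{<Lm}(\mu_i)+mP_i+\frac\ell4A_i\ge2\pi\sqrt m\,q_i\left[\Big(1-\frac{2y}L\Big)\lambda_i\Big(1+\frac{\ell A_i}{4mP_i}\Big)\right]^{1/2}.$$
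If $\lambda_i\ge1+c_{1/2}$, the bracket is at least $(1-4M/L)(1+c_{1/2})$.

Otherwise $\omega_i$ is $\frac12$-round, so $A_i\ge P_i^2/(8\pi)\ge P_i\,my/(8\pi)$. Also $\lambda_i\ge1-Cm^2y^2\ge1-y/L$ for small $m$. The bracket is then at least $(1-3y/L)(1+\ell y/(32\pi))$.

Both lower bounds are at least $1$, for all $y\le2M$, when $L=L_0$ is large enough. We sum over the pieces, using (4.1) and the nonnegativity of the kernel of $I_{<L_0m}$. ∎

**Corollary 4.1.** *For configurations of bounded mass, $\nu=\rho-\mu$ satisfies*
$$I_{>L_0m}(\nu)+\mathrm{Area}(G)+\|\nu\|^2_{H^{-3/4}}\le Cm\,\big(1+X_m(G,\mu)^+\big).\tag{4.3}$$

*Proof.* By (3.2), $I_{<L_0m}(\nu)\ge I_{<L_0m}(\mu)-Cm$. So (4.2) gives
$$mX_m\ge I_{>L_0m}(\nu)+\frac\ell2\mathrm{Area}(G)-Cm.$$
The last term in (4.3) is estimated by (3.3), since $I(\nu)\le mX_m+C\sqrt m$. ∎

## 5. The sharp lower bound and its equality case

This section contains the crystallization argument. The number of components and their charges remain free until the last step.

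**Proposition 5.1.** *Let $\eta\in C^\infty(S)$. Along a sequence $m\to0$, let $(G_m,\mu_m)$ be configurations whose excesses $X_m$ are bounded from above, and such that $(\rho-\mu_m)/\sqrt m\to\eta$ in $H^{-1}(S)$. Then*
$$\liminf X_m\ge I(\eta)-e_* .$$
*If $X_m\to I(\eta)-e_*$, then $G_m$ has uniformly $o(1)$-round components satisfying (i), (ii) and (iii) of Theorem 2.3.*

*Proof.* We omit the index $m$ from $G$, $\mu$ and $\nu=\rho-\mu$. The masses $\mu(S)$ are bounded, and $\mu\rightharpoonup\rho$.

*Step 1: We show that almost all the charge lies on small round components.*

By (4.3), there is $s\in[L_0m,2L_0m]$ with $Q_s(\nu)\le C$, and so $Q_s(\mu)\le C$. Therefore $\sum_D\mu(D)^2\le Cm^2$, where $D$ runs over a grid of cubes of side $m$. By the Cauchy–Schwarz inequality,
$$\mu\otimes\mu\,\big(\{|x-y|\le Rm\}\big)\le CR^3m^2\qquad\text{for }R\ge1.\tag{5.1}$$
In particular, the pieces of Section 4.2 satisfy $\sum_iq_i^2\le Cm^2$. By (3.1) and (3.2),
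$$\sum_iI(\mu_i)\le I_{<L_0m}(\mu)+Cm\le I(\nu)+Cm.$$
Together with (4.1) and the bound on $X_m$, this gives
$$\sum_i\big(I(\mu_i)+mP_i\big)\le2\pi\sqrt m\,\mu(S)+Cm.\tag{5.2}$$
For $q_i>0$, put $t_i=\sqrt m\,P_i/(\pi q_i)$. By Lemma 4.1,
$$I(\mu_i)+mP_i=\pi\sqrt m\,q_i\Big(\frac{\lambda_i}{t_i}+t_i\Big)\ge2\pi\sqrt m\,(1-Cm^2)\,q_i.\tag{5.3}$$

We set aside three families of pieces.

- Those with $q_i=0$ or $\lambda_i/t_i+t_i>2+m^{1/4}$. By (5.2) and (5.3), their total charge is $O(m^{1/4})$.
- Those with $q_i>m^{7/4}$. Their total charge is $O(m^{1/4})$, since $\sum q_i^2\le Cm^2$.
- Those of the remaining pieces whose closure meets a plane of the grid. They satisfy $d_i\le P_i\le Cm^{5/4}$, so their total charge is $O(m^{1/8})$ by (4.1).

The other pieces are called *good*, and the indices $i,k$ now run over good pieces only. They are connected components of $G$ with diameters $O(m^{5/4})$, and $t_i\to1$ and $\lambda_i\to1$ uniformly. By Lemma 4.1 they are uniformly $o(1)$-round, with centers $x_i$, and
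$$r_i=(1+o(1))\frac{q_i}{2\sqrt m},\qquad A_i=(1+o(1))\frac{\pi q_i^2}{4m}.\tag{5.4}$$
Let $G'$ be the union of the other components of $G$, and let $\mu'=\mu|_{G'}$. Then $\mu'(S)\to0$, so that $\tau:=\sum_iq_i\delta_{x_i}\rightharpoonup\rho$. The measure $\tau$ also satisfies (5.1).

*Step 2: We derive a Fourier inequality for the distribution of distances.*

Define a measure on $[0,\infty)$ by
$$\Pi_m=m^{-2}\sum_{i\ne k}q_iq_k\,\delta_{|x_i-x_k|/m}.$$
By (5.1), any subsequence has a further subsequence along which $\Pi_m$ converges to a measure $\Pi$, against all rapidly decreasing continuous functions. We may also assume that
$$m^{-2}\sum_iq_i^2\to a^2\|\rho\|^2\quad\text{for some }a\ge0.\tag{5.5}$$
We claim that every real radial Schwartz function $\phi$ on $\mathbb R^2$ with $\widehat\phi\ge0$ satisfies
$$\int\phi\,d\Pi\ge\big(\widehat\phi(0)-a^2\phi(0)\big)\|\rho\|^2.\tag{5.6}$$
This is a weighted version, on a curved surface, of the bounds in [7, 8]. After adding the diagonal terms, it amounts to
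$$\lim\ m^{-2}\iint\phi\big(|x-y|/m\big)\,d\tau\,d\tau\ge\widehat\phi(0)\,\|\rho\|^2 .$$

Fix a small $\varepsilon>0$. Take finitely many smooth $\chi_\alpha\ge0$ with $\sum\chi_\alpha^2=1$. We require that each be supported in a patch where an orthogonal projection $\pi_\alpha$ onto a plane satisfies $|\pi_\alpha x-\pi_\alpha y|\ge(1-\varepsilon)|x-y|$. We have
$$0\le1-\sum_\alpha\chi_\alpha(x)\chi_\alpha(y)\le C_\varepsilon|x-y|^2,$$
and $|\phi(r)-\phi(r')|\le C\varepsilon(1+r)^{-4}$ for $(1-\varepsilon)r\le r'\le r$. Hence, by (5.1),
$$m^{-2}\iint\phi\big(|x-y|/m\big)\,d\tau\,d\tau=\sum_\alpha B_m(\tau_\alpha,\tau_\alpha)+O(\varepsilon)+o(1).$$
Here $\tau_\alpha$ is the image of $\chi_\alpha\tau$ under $\pi_\alpha$, and $B_m$ is the planar form with kernel $m^{-2}\phi((x-y)/m)$. The constant in $O(\varepsilon)$ does not depend on the partition.

The measures $\tau_\alpha$ converge weakly to the image of $\chi_\alpha\rho\,ds$, which has a smooth compactly supported density $\theta_\alpha$. Since $\widehat\phi\ge0$, the form $B_m$ is positive semidefinite. Therefore
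$$B_m(\tau_\alpha,\tau_\alpha)\ge2B_m(\tau_\alpha,\theta_\alpha)-B_m(\theta_\alpha,\theta_\alpha)\longrightarrow\widehat\phi(0)\int\theta_\alpha^2\ \ge\ \widehat\phi(0)\int_S\chi_\alpha^2\rho^2\,ds .$$
The last inequality holds because $\pi_\alpha$ does not increase areas. Summing over $\alpha$ and letting $\varepsilon\to0$ proves (5.6).

*Step 3: We compare $\Pi$ with the lattice $a\mathbb A$.*

If $a>0$, we apply (5.6) to $\phi(x)=a^{-2}\phi_{s/a}(x/a)$, which is at most $k_s$ by Theorem 2.1. In view of (2.4), we obtain
$$E(s):=\int k_s\,d\Pi-\Theta(s/a)\,\|\rho\|^2\ge0\qquad\text{for all }s>0.\tag{5.7}$$
If $a=0$, the same holds with the convention $\Theta(\infty)=1$, by taking $\phi=k_s$.

*Step 4: We bound the excess from below.*

Fix $L\ge L_0$. By (3.2) and the convergence $\mu\rightharpoonup\rho$,
$$I(\nu)=I_{>Lm}(\nu)+I_{<Lm}(\mu)-2Lm\|\rho\|^2+o(m).$$
For each fixed $t>0$, we have $\liminf I_{>Lm}(\nu)/m\ge I_{>t}(\eta)$. So this lower limit is at least $I(\eta)$. Next, we drop the nonnegative interaction between $\mu'$ and the good components, and we use (3.1):
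$$I_{<Lm}(\mu)\ge I_{<L_0m}(\mu')+\sum_i\Big(I(\mu_i)-\frac{2q_i^2}{Lm}\Big)+2m\int_0^L\sum_{i\ne k}Q_{sm}(\mu_i,\mu_k)\,ds .$$
The good components have diameters $o(m)$. By (5.1), the last integrand therefore tends to $\int k_s\,d\Pi$ for each $s>0$, and Fatou's lemma applies to it.

We now use (4.2) for $(G',\mu')$, and (5.3), (5.4), (5.5) for the good components. This yields
$$\liminf\Big(X_m-\frac{\ell\,\mathrm{Area}(G')}{2m}\Big)\ge I(\eta)+\Big(\frac{\pi\ell}4-\frac2L\Big)a^2\|\rho\|^2+2\int_0^L\Big(\int k_s\,d\Pi-\|\rho\|^2\Big)ds .$$
Let $L\to\infty$. Since $2\int_0^\infty(\Theta(s/a)-1)\,ds=-\zeta a$, completing the square in $a$ gives
$$\liminf\Big(X_m-\frac{\ell\,\mathrm{Area}(G')}{2m}\Big)\ge I(\eta)-e_*+\frac{\pi\ell}4(a-a_*)^2\|\rho\|^2+2\int_0^\infty E(s)\,ds.\tag{5.8}$$
The initial subsequence was arbitrary, so the first claim is proved.

*Step 5: In the equality case, we show that the components are separated.*

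Assume that $X_m\to I(\eta)-e_*$. By (5.8), $\mathrm{Area}(G')=o(m)$, $a=a_*$, and the continuous function $E$ vanishes. By uniqueness of the Laplace transform in the variable $r^2$,
$$\Pi=a_*^2\|\rho\|^2\sum_{z\in a_*\mathbb A\setminus\{0\}}\delta_{|z|}.$$
The limits are thus independent of the subsequence, and the whole sequence converges. We can choose $\varepsilon_m\to0$ so slowly that
$$\Pi_m\big([0,(1-\varepsilon_m)d_*]\big)\to0,\qquad\Pi_m\big([0,(1+\varepsilon_m)d_*]\big)\to6a_*^2\|\rho\|^2.\tag{5.9}$$

We discard an index $i$ if there is $k\ne i$ with $q_k\ge q_i$ and $|x_i-x_k|\le(1-\varepsilon_m)d_*m$. For such an index, $q_i^2\le q_iq_k$. So the discarded indices satisfy $\sum q_i^2=o(m^2)$, by (5.9).

Let $\tau^\flat$ be the discarded part of $\tau$, and let $D$ run over a grid of cubes of side $d_*m/2$. By the last estimate and (5.9), $\sum_D\tau^\flat(D)^2=o(m^2)$. Only $O(m^{-2})$ cubes meet $S$, and $\sum_D\tau(D)^2\le Cm^2$. The Cauchy–Schwarz inequality then shows that $\tau^\flat(S)\to0$, and that pairs involving a discarded index contribute $o(1)$ to (5.9).

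We add the discarded components to $G'$. The properties $\tau\rightharpoonup\rho$, $\mu(G')\to0$, $\mathrm{Area}(G')=o(m)$, (5.5) and (5.9) are preserved. The remaining centers are $(1-\varepsilon_m)d_*m$-separated. Subtracting from (5.2) the inequalities (5.3) for the remaining components, we get
$$m\,\mathrm{Cont}(G')\le2\pi\sqrt m\,\mu(G')+Cm=o(\sqrt m).$$
Together with (5.4) and (5.5), this proves (i).

*Step 6: We identify the radii and the lattice.*

Thue's theorem [12] states that a square of side $R$ contains at most $(2/\sqrt3+o(1))R^2$ points at mutual distances at least $1$, as $R\to\infty$. We apply it in almost isometric charts of $S$. It shows that every weak limit of $(a_*m)^2\sum_i\delta_{x_i}$ has the form $\vartheta\,ds$ with $\vartheta\le1$. By (5.5) and the convergence $\tau\rightharpoonup\rho$,
$$0\le m^{-2}\sum_i\big(q_i-a_*^2m^2\rho(x_i)\big)^2\longrightarrow a_*^2\int_S(\vartheta-1)\rho^2\,ds .$$
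Since $\rho>0$, we get $\vartheta=1$, which proves (ii). The limit above is therefore zero. So $q_i=(1+o(1))a_*^2m^2\rho(x_i)$ outside a set of $o(m^{-2})$ indices. By (5.4), this is the claim about radii in (iii).

Call $k\ne i$ a neighbor of $i$ if $|x_i-x_k|\le(1+\varepsilon_m)d_*m$, and let $n_i$ be the number of neighbors of $i$. By separation, $n_i\le6$ for small $m$. From (5.9) and $2q_iq_k\le q_i^2+q_k^2$, we get
$$6a_*^2\|\rho\|^2\le m^{-2}\sum_in_iq_i^2+o(1).$$
Comparison with (5.5) shows that $\sum_{n_i<6}q_i^2=o(m^2)$. Hence only $o(m^{-2})$ indices have $n_i<6$. By separation, there is then $R_m\to\infty$ such that all but $o(m^{-2})$ centers lie at distance at least $R_mm$ from every center with fewer than six neighbors.

Take any sequence of such centers $x_i$. Along a subsequence, the sets $\{(x_k-x_i)/m\}_k$ converge locally to a subset of the limiting tangent plane. This set contains $0$ and is $d_*$-separated, and each of its points has six others at distance $d_*$. These six points must form a regular hexagon. So the set contains a triangular lattice through $0$ with minimal distance $d_*$, and separation leaves no room for any other point. This proves (iii). ∎

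**Remark 5.1.** Without Theorem 2.1, the choice $\phi=k_s$ in (5.6) and the nonnegativity of $\Pi$ give $\int k_s\,d\Pi\ge(1-a^2/s^2)^+\|\rho\|^2$. Step 4 then yields the lower bound with $\zeta$ replaced by $4$.

## 6. Construction of nearly optimal regions

A curved surface need not carry an exact triangular lattice, so we superpose lattices drawn in different charts. The charges are free, and we let them fade out near the edge of each chart. We also translate the lattices independently at random, in the spirit of the floating crystals discussed in [15]. The fluctuations in different charts then do not interact on average.

A *conformal chart* is a smooth embedding $\Phi$ of a closed planar disk $\overline U$ into $S$ such that $|D\Phi(y)e|=\kappa(y)|e|$ for all $e\in\mathbb R^2$. Such charts exist around every point of $S$.

**Lemma 6.1.** *Let $\Phi$ be a conformal chart, let $\theta\in C_c^\infty(U)$, and let*
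$$K(z)=\int\frac{\theta(y)\,\theta(y+z)}{|\Phi(y+z)-\Phi(y)|}\,dy .$$
*Then, as $t\to0$,*
$$t^2\sum_{z\in t\mathbb A\setminus\{0\}}K(z)-\int_{\mathbb R^2}K\,dz=-\zeta\,t\int_U\frac{\theta^2}\kappa\,dy+o(t).$$

*Proof.* For $r\in\mathbb R$ and $|e|=1$,
$$|r|K(re)=\int\theta(y)\,\theta(y+re)\,\Big|\int_0^1D\Phi(y+vre)e\,dv\Big|^{-1}dy .$$
The right-hand side is smooth in $(r,e)$. It is even in $r$, because $K$ is even, and it equals $c=\int\theta^2/\kappa$ at $r=0$. Thus $K-c/|z|$ is Lipschitz near $0$.

For $K^0=2\int_0^1k_s\,ds$, the quadrature error in the statement equals
$$2\int_0^1\big(\Theta(s/t)-1\big)\,ds=-\zeta t+o(t).$$
Since $K^0-1/|z|$ is smooth, $K-cK^0$ is the sum of a Schwartz function and a compactly supported Lipschitz function. For these, omitting $z=0$ changes the sum by $O(t^2)$. The full Riemann sum of a Schwartz function has error $O(t^2)$, by Poisson summation. For functions with support in a fixed ball, Morrey's inequality on each cell bounds the error by $Ct$ times the $W^{1,3}$ norm. By density of smooth functions, the error for $K-cK^0$ is $o(t)$. ∎

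**Proposition 6.1.** *Let $\eta\in C^\infty(S)$ and let $\varepsilon>0$ be small. There are configurations $(G_m,\widetilde\mu_m)$, with $\widetilde\mu_m$ compactly supported in $G_m$, such that $(\rho-\widetilde\mu_m)/\sqrt m\to\eta$ in $H^{-1}(S)$ and*
$$\limsup X_m(G_m,\widetilde\mu_m)\le I(\eta)-e_*+C\varepsilon,$$
*where $C$ does not depend on $\varepsilon$.*

*Proof. Step 1: We define a random family of charged disks.*

Cover $S$ by finitely many conformal charts $\Phi_\alpha$ with $|\kappa_\alpha-1|\le\varepsilon$. Take a subordinate smooth partition of unity $\chi_\alpha\ge0$, with transition zones so thin that
$$\sum_\alpha\int_S\chi_\alpha^2\rho^2\,ds\ge\|\rho\|^2-\varepsilon.$$
Put $\rho_m=\rho-\sqrt m\,\eta>0$ and $t=a_*m$. In each chart, omitting $\alpha$, set
$$\theta_m=\kappa^2\,(\chi\rho_m)\circ\Phi,\qquad q=t^2\theta_m,\qquad r=\frac{q}{2\sqrt m\,\kappa}.$$
Then $\theta_m=\theta_0+\sqrt m\,\theta'$ for fixed $\theta_0,\theta'\in C_c^\infty(U)$, and $\|r\|_{C^1}=O(m^{3/2})$.

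The equilibrium measure $\mu_{\rm eq}$ of the unit disk has density $(2\pi\sqrt{1-|\xi|^2})^{-1}$, mass $1$ and energy $\pi/2$. When $q(y)>0$, let $\mu_y$ be the image of $q(y)\mu_{\rm eq}$ under $\xi\mapsto\Phi(y+r(y)\xi)$, and let $D_y$ be its support. Up to factors $1+O(m^{3/2})$,
$$I(\mu_y)=\pi\sqrt m\,q(y),\qquad m\,\mathrm{Cont}(D_y)=\pi\sqrt m\,q(y),\qquad\mathrm{Area}(D_y)=\frac{\pi q(y)^2}{4m}.\tag{6.1}$$
Let $\mu^\alpha$ be the sum of the $\mu_y$ over a uniformly random translate of $t\mathbb A$, chosen independently in each chart. We set $\widetilde\mu=\sum_\alpha\mu^\alpha$.

*Step 2: We compute the expected energy.*

The mean $\mathbb E\mu^\alpha$ is the average, with respect to $\mu_{\rm eq}(d\xi)$, of the images of $\theta_m\,dy$ under $y\mapsto\Phi(y+r(y)\xi)$. So its density is $\chi_\alpha\rho_m+O(m^{3/2})$, uniformly on $S$. By independence,
$$\mathbb E\,I(\rho-\widetilde\mu)=mI(\eta)+\sum_\alpha\big(\mathbb E\,I(\mu^\alpha)-I(\chi_\alpha\rho_m)\big)+o(m).$$

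For distinct lattice points of one chart,
$$I(\mu_y,\mu_{y'})=q(y)q(y')\Big(\frac1{|\Phi(y)-\Phi(y')|}+O\big(m^{3/2}|y-y'|^{-2}\big)\Big).$$
The error terms add up to $O(m^{3/2}|\log m|)$. The sum of the main terms has expectation $t^2\sum_{z\in t\mathbb A\setminus\{0\}}K_m(z)$, where $K_m$ is the function of Lemma 6.1 for $\theta_m$. Also, $I(\chi\rho_m)=\int K_m$. Since $K_m$ is quadratic in $\theta_m$, Lemma 6.1 for $\theta_0$, $\theta'$ and $\theta_0+\theta'$ gives
$$\mathbb E\,I(\mu^\alpha)-I(\chi_\alpha\rho_m)=\pi\sqrt m\ \mathbb E\mu^\alpha(S)-\zeta a_*m\int\frac{\theta_0^2}\kappa\,dy+o(m).$$
By (6.1), the expected total area of the disks of this chart is $\frac\pi4a_*^2m\int\theta_0^2\,dy+o(m)$. Summing over the charts, we find that
$$I(\rho-\widetilde\mu)+\sum_{\alpha,y}\big(\ell\,\mathrm{Area}(D_y)+m\,\mathrm{Cont}(D_y)\big)-2\pi\sqrt m\,\widetilde\mu(S)$$
has expectation $m\big(I(\eta)-e_*+O(\varepsilon)\big)+o(m)$. We fix a realization $\widetilde\mu_m$ for which this quantity does not exceed its expectation.

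*Step 3: We enclose the disks in a smooth region.*

For each disk, choose a smooth $\varphi_y\ge0$ equal to $1$ on $D_y$, supported very close to $D_y$, and with $\int_S|\nabla\varphi_y|\,ds$ very close to $\mathrm{Cont}(D_y)$. By the coarea formula and Sard's theorem, there is $v\in(0,1)$ for which $G_m=\{\sum_{\alpha,y}\varphi_y>v\}$ is a region whose area and contour length exceed the sums of those of the disks by at most $m^2$. It contains all the disks, so the bound on $X_m$ follows.

Finally, the usual estimate for Riemann sums gives $\langle\widetilde\mu_m-\rho_m,\varphi\rangle=O(m)$ for each smooth $\varphi$. Thus $(\rho-\widetilde\mu_m)/\sqrt m\to\eta$ in the sense of distributions. This family is bounded in $H^{-3/4}(S)$ by (4.3), so it converges in $H^{-1}(S)$. ∎

## 7. Proof of the main results

We return to the conductivity equation, with the notation of Section 3.2. On $S$ we have $W=\pi/\beta$ and $Z=\pi b$. From now on, $\eta=b\Lambda W$. We first identify the limit of the rescaled potentials.

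**Lemma 7.1.** *Let $G_m$ be regions such that $\|w\|_{L^1(S)}\le C\sqrt m$ and*
$$F_m(G_m)\le J(S)+2\pi\sqrt m\int_S\rho\,ds+Cm+C\|w\|^2.\tag{7.1}$$
*Then $X_m(G_m,\mu_{G_m})\le C$. Moreover, $w/\sqrt m\to W$ in $L^2(S)$ and $\nu/\sqrt m\to\eta$ in $H^{-1}(S)$.*

*Proof.* We have $|\langle\nu,1\rangle|=|\int_Sw\,\Lambda b\,ds|\le C\sqrt m$. So (3.6) and (7.1) give $mX_m\le C(m+\|w\|^2)$. By (4.3) and the ellipticity of $b\Lambda$,
$$\|w\|^2_{H^{1/4}}\le C\big(\|\nu\|^2_{H^{-3/4}}+\|w\|^2\big)\le C\big(m+\|w\|^2\big).$$
The embedding $H^{1/4}(S)\subset L^2(S)$ is compact, so $\|w\|\le\varepsilon\|w\|_{H^{1/4}}+C_\varepsilon\|w\|_{L^1}$ for each $\varepsilon>0$. Hence $\|w\|_{H^{1/4}}\le C\sqrt m$. It follows that $X_m\le C$, $\mathrm{Area}(G_m)\le Cm$ and $\mu_{G_m}\rightharpoonup\rho$.

Take any subsequence along which $w/\sqrt m\to\overline W$ in $L^2(S)$ and $\sqrt m\,\mathrm{Cont}(G_m)\to c$. The latter quantity is bounded, by (3.4) and (7.1). For smooth $\chi>0$, we apply (3.2), and then (4.2) to the configuration $(G_m,\chi\mu_{G_m})$:
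$$I(\chi\nu)\ge I_{<L_0m}(\chi\mu_{G_m})-Cm\ge2\pi\sqrt m\int_S\chi\,d\mu_{G_m}-m\,\mathrm{Cont}(G_m)-Cm .$$
Dividing by $\sqrt m$ and using (3.5), we obtain
$$\int_S\chi^2h\overline W\,ds+c-2\pi\int_S\chi\rho\,ds\ge0 .$$
For $\chi=1$, the opposite inequality follows from (3.4) and (7.1). The left-hand side is therefore minimal at $\chi=1$. Its first variation gives $h\overline W=\pi\rho$, that is, $\overline W=W$. The convergence of $\nu=b\Lambda w$ follows. ∎

Under the hypotheses of the lemma, the last three terms of (3.6), divided by $m$, converge to
$$-2\pi\langle\eta,1\rangle+\langle\eta,TW\rangle+\frac12\int_\Omega j''(x,u_0)W^2\,dx=c_0-I(\eta).\tag{7.2}$$
For $\mathcal R(w)$, we used the convergence of $w/\sqrt m$ in $L^2(\Omega)$ and the fact that $j''$ is bounded and continuous. The equality holds because $\langle\eta,TW\rangle=\pi\langle\eta,1\rangle-I(\eta)$ and $\pi\langle\eta,1\rangle=\langle\Lambda W,Z\rangle$.

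*Proof of Theorems 2.2 and 2.3. Step 1: We prove the upper bound.*

Let $(G_m,\widetilde\mu_m)$ be given by Proposition 6.1, and put $\widetilde\nu=\rho-\widetilde\mu_m$. Let $w$ and $\nu$ be the quantities attached to the true potential $u_{G_m}$. Since $w=0$ near the support of $\widetilde\mu_m$,
$$\int_Shw\,ds=\langle\widetilde\nu,\beta w\rangle=I(\widetilde\nu,\nu)+\langle\widetilde\nu,Tw\rangle.\tag{7.3}$$
The bound on the excess gives $I(\widetilde\nu)\le C\sqrt m$. So the first equality in (7.3) yields $\|w\|_{L^1}\le Cm^{1/4}\|w\|_{H^{1/2}}$. Lemma 3.1 and Poincaré's inequality give $\|w\|^2_{H^{1/2}}\le C(\|w\|_{L^1}+\|w\|_{L^1}^2)$. Hence $\|w\|_{L^1}\le C\sqrt m$.

We now subtract (3.5), with $\chi=1$, from twice (7.3):
$$\int_Shw\,ds=I(\widetilde\nu)-I(\nu-\widetilde\nu)+\langle2\widetilde\nu-\nu,Tw\rangle .$$
This identity replaces the missing minimum principle. Since $I(\nu-\widetilde\nu)\ge0$, it implies
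$$F_m(G_m)-J(S)-2\pi\sqrt m\int_S\rho\,ds\le mX_m(G_m,\widetilde\mu_m)-2\pi\sqrt m\,\langle\widetilde\nu,1\rangle+\langle2\widetilde\nu-\nu,Tw\rangle+\mathcal R(w).$$
As $\|\widetilde\nu\|_{H^{-1}}\le C\sqrt m$, the right-hand side is at most $C(m+\|w\|^2)$, and Lemma 7.1 applies. Both $\nu/\sqrt m$ and $\widetilde\nu/\sqrt m$ tend to $\eta$ in $H^{-1}(S)$. By (7.2) and Proposition 6.1, the right-hand side is thus at most $m(c_0-e_*+C\varepsilon)+o(m)$. Letting $\varepsilon\to0$ proves the upper bound in Theorem 2.2.

*Step 2: We prove the lower bound and the structure of almost optimal regions.*

Let $G_m$ be any regions with $F_m(G_m)\le\inf F_m+o(m)$. They satisfy (7.1) by Step 1. By (3.4), they also satisfy $\|w\|_{L^1}\le C\sqrt m$, since $w\ge0$ and $h>0$. Lemma 7.1, (3.6) and (7.2) give
$$F_m(G_m)=J(S)+2\pi\sqrt m\int_S\rho\,ds+m\big(c_0+X_m(G_m,\mu_{G_m})-I(\eta)\big)+o(m).$$
The first part of Proposition 5.1 yields the lower bound in Theorem 2.2. Comparing with Step 1, we find that $X_m(G_m,\mu_{G_m})\to I(\eta)-e_*$. Theorem 2.3 now follows from the second part of Proposition 5.1 and from Lemma 7.1. ∎

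## 8. Conclusion and perspectives

For the problem (2.2), under the assumptions of Section 2.1, the microstructure selected by a vanishing contour penalization is now identified. Components that are elongated or branched carry a vanishing fraction of the contour and of the area of an almost optimal design. Section 6 also provides designs that are optimal up to any prescribed small multiple of $m$, computed from three Dirichlet problems, those for $u_0$, $p_0$ and $W$. They could serve as initial guesses or benchmarks for the algorithm of [2].

Several questions are left open here. Theorem 2.3 allows $o(N_m)$ defects and does not determine the orientation of the lattice. The sign condition (2.3) and the maximum principle are used in an essential way, since they make the charge nonnegative. In particular, our results do not cover the two-electrode, acoustic or elastic experiments of [2]. In linear elasticity, the stiffness of a small clamped patch also scales like its contour length, so a similar competition can be expected, although the best shape of a single patch should depend on the direction of the load.
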